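# A SHORT PROOF OF A FINITE-SAMPLE BOUND FOR INFERENCE IN INSTRUMENTAL VARIABLES MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz (2018) bounds the error in the rejection probability of a non-Studentized Anderson-Rubin test in finite samples. His proof relies on Bentkus's multivariate Berry-Esseen theorem, two total variation inequalities, and a determinant inequality. This paper gives a short proof that assumes none of these results. The normal approximation, with Bentkus's constant, is obtained from two integrations by parts and one induction. The effect of estimating the covariance matrix is controlled by a single scalar average. The resulting bound is sharper than the one Horowitz's argument delivers. The paper also corrects a sign in the original statement.

Key Words: Weak instruments, Berry-Esseen inequality, finite-sample bounds

JEL Listing: C12, C26

## 1. INTRODUCTION

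Tests in instrumental variables (IV) models are usually justified by limit theorems, which may be poor guides when the instruments are weak. Horowitz (2018) studies a non-Studentized form of the test of Anderson and Rubin (1949) whose critical value is simulated from a normal distribution. His main result, Theorem 3.1, bounds the error in the rejection probability (ERP) at a given sample size, whatever the strength of the instruments. The ERP has two sources. The sample moments are not normally distributed, and their covariance matrix is estimated. This paper gives an elementary treatment of both. All references are to the September 2018 version of Horowitz's paper, of which Horowitz (2020) is a revision.

One line of research concerns the first source of error. Horowitz quotes the Berry-Esseen theorem for convex sets of Bentkus (2003). That theorem refines the method of compositions of Bergström (1945) and depends on Ball's (1993) bound for the Gaussian surface area of a convex set. Nazarov (2003) gives another proof of Ball's bound. Raič (2019) improves Bentkus's constant by Stein's method, following Götze (1991). Ling (2026) and Zhilova (2026a) remove the dimensional factor, and Zhilova (2026b) gives sharp results for ellipsoids. Each of these Berry-Esseen theorems takes a full paper to prove, so quoting one leaves most of the work out of sight.

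A second line of research concerns the distance between two normal distributions. Horowitz bounds the entries of the estimated covariance matrix one at a time. He then applies two total variation inequalities from DasGupta (2008) and a determinant inequality of Brent, Osborn, and Smith (2015). Devroye, Mehrabian, and Reddad (2018) find the exact order of the total variation distance. Much less is needed here.

The proof in this paper keeps the division into two sources of error and simplifies each part:

1. The Gaussian boundary estimate follows from two integrations by parts. No surface measure is used.

2. The terms of Bergström's expansion are dominated by one convex function with an elementary integral. The sum does not have to be split into ranges.

3. The error from estimating the covariance matrix is bounded by the sum of the absolute errors in its entries. This sum obeys the same exponential inequality as a single entry, up to scale. No determinant or union bound over entries is needed.

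Beyond calculus and linear algebra, the proof uses only textbook facts about convex functions and projections onto convex sets. A reader who is willing to quote Bentkus's theorem, as Horowitz does, needs only item 3, which is Lemmas 6.3 and 6.4.

Several ingredients are borrowed. The statement of Lemma 6.2, its smoothing function, and the plan of combining Bergström's induction with two derivative estimates are due to Bentkus (2003). The contribution here is a short execution of that plan. Lemma 6.1 is Ball's bound, and its proof is an integrated form of Nazarov's idea of comparing the normal and radial directions. The weight $|x|^2-q$ that appears there underlies the convex influences of De, Nadimpalli, and Servedio (2021). The preprint arXiv:2612.24214 also applies Gaussian integration by parts to the signed distance function, and no priority is claimed for that device. The moment generating function calculation in Lemma 6.3 is Bernstein's.

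Section 2 describes the model and the test. Section 3 states the bound and relates it to Horowitz's. Section 4 treats quantile models, and Section 5 concludes. Section 6 is an appendix that contains the proofs.

## 2. THE IV MODEL, HYPOTHESIS, AND TEST

### 2.1 *The Model and Hypothesis*

Consider the model

$$Y=g(X,\theta)+U;\qquad E(U\mid Z)=0. \tag{2.1}$$

The function $g$ is known, $Y$ is a scalar, $X$ may be endogenous, and $Z$ is a $q\times1$ vector of instruments. The hypothesis to be tested is

$$H_0:\ \theta=\theta_0. \tag{2.2}$$

Define $\xi=Z[Y-g(X,\theta_0)]$, and let $\xi^{(1)},\dots,\xi^{(n)}$ be its values in the sample. Under $H_0$, $E\xi=0$. Let $\Sigma=E\xi\xi'$. Throughout, $|\cdot|$ is the Euclidean norm.

### 2.2 *The Test Procedure*

Define

$$\bar\xi=n^{-1}\sum_{i=1}^n\xi^{(i)},\qquad T_n=n|\bar\xi|^2,\qquad \hat\Sigma=n^{-1}\sum_{i=1}^n\xi^{(i)}\xi^{(i)\prime}-\bar\xi\bar\xi'.$$

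Given $\hat\Sigma$, let $\hat V\sim N(0,\hat\Sigma)$. For $0<\alpha<1$, let $\hat c_\alpha$ be the $1-\alpha$ quantile of $|\hat V|^2$. The test rejects $H_0$ if $T_n>\hat c_\alpha$.

As in Horowitz (2018), the critical value is held fixed when the rejection probability is evaluated. Thus, if $F_n$ is the distribution function of $T_n$, the quantity to be bounded is

$$\mathrm{ERP}=1-F_n(\hat c_\alpha)-\alpha. \tag{2.3}$$

It is random through its dependence on $\hat\Sigma$.

## 3. MAIN RESULT FOR MODEL (2.1)

Define $\zeta=\Sigma^{-1/2}\xi$ and $\eta_{jk}=\xi_j\xi_k$. The assumptions are Horowitz's, except that the second is imposed only at $\theta_0$.

<u>Assumption 1</u>: The $n$ observations are independent copies of $(Y,X,Z)$.

<u>Assumption 2</u>: $\Sigma$ is invertible, and no entry of $\Sigma^{-1}$ exceeds $C_\Sigma$ in absolute value.

<u>Assumption 3</u>: (i) $E|\zeta_j|^3\le m_3<\infty$ for each $j$. (ii) For some finite $\ell$, each of the variables $W=\xi_j$ and $W=\eta_{jk}$ satisfies $EW^2\le\ell$ and $E|W|^p\le\ell^{p-1}p!$ for all integers $p\ge3$.

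For $t\ge0$, put

$$r(t)=(6\ell t/n)^{1/2},\qquad \tilde r(t)=C_\Sigma q^2[r(t)+r(t)^2].$$

<u>Theorem 3.1</u>: Suppose that Assumptions 1-3 and $H_0$ hold, $t>0$, and $\max[\tilde r(t),r(t)]<1$. Then, with probability at least $1-4e^{-t}$,

$$|\mathrm{ERP}|\le\frac{400q^{7/4}m_3}{n^{1/2}}+\tilde r(t).\quad\blacksquare \tag{3.1}$$

Horowitz's bound has a more complicated second term. Define

$$B(s)=\min\Big\{q2^{q+1}\tilde r(s),\ \ 2^{-1/2}\big(\tilde r(s)-\log[1-\tilde r(s)]\big)^{1/2}\Big\},$$

where the second entry is read as $+\infty$ if $\tilde r(s)\ge1$.

<u>Corollary 3.2</u>: Suppose that Assumptions 1-3 and $H_0$ hold, $t>0$, and $\max[q\tilde r(t),r(t)]<1$. Then, for any $s\ge t/q$, with probability at least $1-4e^{-t}$,

$$|\mathrm{ERP}|\le\frac{400q^{7/4}m_3}{n^{1/2}}+B(s).\quad\blacksquare \tag{3.2}$$

Horowitz's Theorem 3.1 is printed as (3.2) with $s=t-2\log q$. The minus sign is a slip. His Lemma 8.2 gives a bound at argument $s$ with probability at least $1-4q^2e^{-s}$, and this equals $1-4e^{-t}$ when $s=t+2\log q$. Corollary 3.2 contains the theorem with the corrected sign for every $t$.

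The corollary also gives the printed version for every $t$ if $q=1$, and for $t\ge 2\log q+(2\log q)/(q-1)$ if $q\ge2$. The printed version is undefined for $t<2\log q$. This leaves an interval of length at most $\log4$ that starts at $t=2\log q$. The printed version is not asserted on that interval, and the next result shows that it can be false there.

<u>Proposition 3.3</u>: Let $q=3$, $t=2\log3$, and $s=t-2\log q=0$. There is a model satisfying Horowitz's assumptions and $H_0$ in which, for all large $n$, (3.2) holds with probability less than $1-4e^{-t}$. ∎

## 4. QUANTILE IV MODELS

In the quantile model, the restriction in (2.1) is replaced by $P(U\le0\mid Z)=a_Q$. The test is constructed as in Section 2.2 from

$$\xi=Z\{I[Y-g(X,\theta_0)\le0]-a_Q\},$$

which has mean zero under $H_0$. The proofs of Theorem 3.1 and Corollary 3.2 use the model only through $E\xi=0$. Both results therefore hold for the quantile test when Assumptions 2 and 3 are imposed on this $\xi$. This gives Horowitz's Theorem 4.1, with the same correction of sign.

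## 5. CONCLUSIONS

Horowitz's finite-sample bound can be proved from first principles in a few pages, including the normal approximation on which it rests. The proof requires no additional assumptions and retains the constant 400. It also reduces the term due to estimating $\Sigma$ to $\tilde r(t)$, which contains neither the factor $q2^{q+1}$ nor the shift of $t$ by $2\log q$.

## 6. APPENDIX: PROOFS OF THEOREMS

Lemmas 6.1 and 6.2 give the normal approximation. Lemmas 6.3 and 6.4 deal with $\hat\Sigma$. Let $G\sim N(0,I_q)$, and let $\phi$ be its density.

<u>Lemma 6.1</u>: Let $\rho:\mathbb R^q\to\mathbb R$ be convex, with bounded sublevel sets and $|\nabla\rho|=1$ almost everywhere. For all real $s$ and all $\delta>0$,

$$P[s<\rho(G)\le s+\delta]\le2q^{1/4}\delta .$$

<u>Proof</u>: Put $w=q^{-1/4}$. We may assume $\delta\le w$, since otherwise the bound exceeds 1. Let $h$ rise linearly from 0 to 1 on $[s,s+\delta]$, fall linearly to 0 on $[s+\delta,s+\delta+w]$, and vanish elsewhere. Since $\int h\le w$, $h$ has a primitive $H$ with $|H|\le w/2$.

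If $v\ge0$ is Lipschitz with compact support, then $\int\nabla v\cdot\nabla\rho\le0$. For smooth convex $\rho$ this is an integration by parts, because the Laplacian of $\rho$ is non-negative. The general case follows by mollifying $\rho$.

Take $v=h(\rho)\phi$. The level sets of $\rho$ are null because $\nabla\rho\neq0$ almost everywhere, so $\nabla v=[h'(\rho)\nabla\rho-h(\rho)x]\phi$ almost everywhere. Write $\rho$ for $\rho(G)$ inside expectations. Then

$$\frac{P(s<\rho\le s+\delta)}{\delta}-\frac1w\ \le\ Eh'(\rho)\ \le\ E[h(\rho)\,G\cdot\nabla\rho]\ =\ E[(|G|^2-q)H(\rho)]\ \le\ (2q)^{1/2}\frac w2 .$$

The equality is a second integration by parts, and the last step uses $\operatorname{Var}(|G|^2)=2q$. Finally, $1/w+(2q)^{1/2}w/2<2q^{1/4}$. Q.E.D.

Let $\mu^m$ be the distribution of the sum of $m$ independent copies of $\zeta$, and let $\nu^m$ be the distribution of $m^{1/2}G$.

<u>Lemma 6.2</u>: Suppose that $E\zeta=0$, $E\zeta\zeta'=I_q$, and $\beta=E|\zeta|^3<\infty$. Put $K=400q^{1/4}\beta$. For every $n\ge1$ and every compact convex set $A$,

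$$|\mu^n(A)-\nu^n(A)|\le Kn^{-1/2}. \tag{6.1}$$

<u>Proof</u>: Let the measures act on functions by $\mu^mF(x)=\int F(x+y)\,\mu^m(dy)$, and likewise for $\nu^m$. These operators are powers of the commuting operators $\mu$ and $\nu$. Let $\|F\|_j$ be the essential supremum of the absolute $j$'th derivative of $F$ along unit vectors, so that $\|F\|_0$ is the supremum norm.

Two estimates will be used for bounded $F$ with Lipschitz gradient. The first two moments of $\zeta$ and $G$ agree. Also, $\beta\ge q^{3/2}$ and $E|G|^3\le q(q+2)^{1/2}\le2\beta$. Taylor's formula therefore gives

$$\|(\mu-\nu)F\|_0\le\min\{\beta\|F\|_2,\ \tfrac12\beta\|F\|_3\}. \tag{6.2}$$

Next, put either three derivatives or one derivative on the normal density. Since $E|G_1^3-3G_1|\le6^{1/2}<4$ and $E|G_1|\le1$,

$$\|\nu^kF\|_3\le k^{-1/2}\min\{4k^{-1}\|F\|_0,\ \|F\|_2\},\qquad k\ge1. \tag{6.3}$$

We prove (6.1) by induction. It is trivial for $n=1$. Let $n\ge2$, and assume it for all smaller sample sizes and all compact convex sets. Fix a non-empty $A$, and put $\varepsilon=30\beta$.

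*Step 1: Smoothing.* Define the signed distance

$$\rho(x)=\max_{|u|=1}\ \min_{a\in A}\ u\cdot(x-a).$$

This function is convex and 1-Lipschitz. A maximizing $u$ is a subgradient, so $|\nabla\rho|=1$ almost everywhere. The sets $A_s=\{\rho\le s\}$ are compact and convex, and $A_0=A$. Let $R_s=A_{s+2\varepsilon}\setminus A_s$. Lemma 6.1, applied to $y\mapsto m^{-1/2}\rho(x+m^{1/2}y)$, gives

$$\nu^m(R_s-x)\le4q^{1/4}\varepsilon\, m^{-1/2}=0.3Km^{-1/2}\qquad\text{for all }x,\ s,\text{ and }m\ge1. \tag{6.4}$$

If $A_s$ is empty, put $f_s=0$. Otherwise, let $d$ be the distance to $A_s$ and put

$$f_s=1-\frac{d^2-2(d-\varepsilon)_+^2+(d-2\varepsilon)_+^2}{2\varepsilon^2}.$$

This is a non-increasing function of $d$ that equals 1 at $d=0$ and 0 for $d\ge2\varepsilon$. Hence $1_{A_s}\le f_s\le1_{A_{s+2\varepsilon}}$, and $\{f_s\ge z\}$ is compact and convex for $0<z\le1$.

Each function $\frac12(d-j\varepsilon)_+^2$, $j=0,1,2$, is half the squared distance to a closed convex set. Such a function is convex, and its gradient, which is $x$ minus the projection of $x$ onto the set, is 1-Lipschitz (Moreau 1965). Its Hessian thus lies between $0$ and $I_q$. It follows that $f_s$ has a Lipschitz gradient and that, in operator norm,

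$$\|\nabla^2f_s\|\le2\varepsilon^{-2}1_{R_s}\quad\text{almost everywhere.} \tag{6.5}$$

*Step 2: Use of the induction hypothesis.* Write $f=f_s$, $D_m=(\mu^m-\nu^m)f$, and $L=1.3K$. Let $1\le m<n$. Integrating the induction hypothesis over translates of the sets $\{f\ge z\}$ gives $\|D_m\|_0\le Lm^{-1/2}$.

The set $R_s-x$ is a difference of two nested compact convex sets. By the induction hypothesis and (6.4), $(\mu^m+\nu^m)(R_s-x)\le2Lm^{-1/2}$. Thus (6.5) gives $\|D_m\|_2\le4L\varepsilon^{-2}m^{-1/2}$. Inserting the two bounds on $D_m$ into (6.3) yields

$$\|\nu^kD_m\|_3\le\frac{4L}{(km)^{1/2}\max(k,\varepsilon^2)}\le\frac{8L}{(k+\varepsilon^2)(km)^{1/2}},\qquad k\ge1. \tag{6.6}$$

*Step 3: Summation.* Put $N=n-1$. In the identity $\mu^n-\nu^n=(\mu-\nu)\sum_{k=0}^N\nu^k\mu^{N-k}$, substitute $\mu^{N-k}f=\nu^{N-k}f+D_{N-k}$. Since $D_0=0$,

$$D_n=(\mu-\nu)\Big[n\nu^Nf+D_N+\sum_{k=1}^{N-1}\nu^kD_{N-k}\Big]. \tag{6.7}$$

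The function $x\mapsto(x+\varepsilon^2)^{-1}[x(N-x)]^{-1/2}$ is log-convex on $(0,N)$ and therefore convex. Its value at $k$ is at most its integral over $[k-\frac12,k+\frac12]$. The substitution $x=N\sin^2\tau$ then gives

$$\sum_{k=1}^{N-1}\frac1{(k+\varepsilon^2)[k(N-k)]^{1/2}}\le\int_0^N\frac{dx}{(x+\varepsilon^2)[x(N-x)]^{1/2}}=\frac{\pi}{\varepsilon(N+\varepsilon^2)^{1/2}}\le\frac\pi{\varepsilon n^{1/2}}.$$

Apply (6.2) to each term of (6.7). Use (6.3) for the first term, the bound on $\|D_N\|_2$ for the second, and (6.6) for the others. Because $N\ge n/2$ and $\beta\ge1$,

$$\|D_n\|_0\le\frac{2\beta n}{N^{3/2}}+\frac{4\beta L}{\varepsilon^2N^{1/2}}+\frac{4\pi\beta L}{\varepsilon n^{1/2}}\le\frac{6\beta+0.01L+0.42L}{n^{1/2}}\le\frac{0.7K}{n^{1/2}}.$$

This holds for every $s$. Now $f_{-2\varepsilon}\le1_A\le f_0$. By (6.4), the $\nu^n$-integrals of $f_{-2\varepsilon}$ and $f_0$ are each within $0.3Kn^{-1/2}$ of $\nu^n(A)$. Their $\mu^n$-integrals are therefore within $Kn^{-1/2}$ of $\nu^n(A)$, and so is $\mu^n(A)$. Q.E.D.

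Define $\omega=\hat\Sigma-\Sigma$.

<u>Lemma 6.3</u>: Let Assumptions 1 and 3(ii) and $H_0$ hold. If $t>0$ and $r=r(t)\le1$, then $\sum_{j,k}|\omega_{jk}|\le q^2(r+r^2)$ with probability at least $1-4e^{-t}$.

<u>Proof</u>: Put $\lambda=r/(3\ell)$. Then $\lambda\ell\le1/3$, $\frac32n\lambda^2\ell=t$, and $n\lambda r=2t$. If $W$ is any $\xi_j$ or $\eta_{jk}$,

$$Ee^{\pm\lambda W}\le1\pm\lambda EW+\sum_{p\ge2}\lambda^p\ell^{p-1}\le\exp(\pm\lambda EW+\tfrac32\lambda^2\ell).$$

Its sample mean therefore satisfies $E\exp(n\lambda|\bar W-EW|)\le2e^t$. The exponential function is convex, so the same inequality holds with $|\bar W-EW|$ replaced by either of the averages

$$M_1=q^{-1}\sum_j|\bar\xi_j|,\qquad M_2=q^{-2}\sum_{j,k}|\bar\eta_{jk}-\Sigma_{jk}|.$$

By Markov's inequality, each average exceeds $r$ with probability at most $2e^{-t}$. The lemma follows because $\sum_{j,k}|\omega_{jk}|\le q^2(M_2+M_1^2)$. Q.E.D.

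<u>Lemma 6.4</u>: Let Assumption 2 hold, and suppose that $\Omega=C_\Sigma\sum_{j,k}|\omega_{jk}|<1$. Then $\hat\Sigma$ is nonsingular, and the total variation distance between $N(0,\hat\Sigma)$ and $N(0,\Sigma)$ is at most $\Omega$.

<u>Proof</u>: Let $\delta_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $\Sigma^{-1/2}\omega\Sigma^{-1/2}$. Let $b_j$ be the $j$'th column of $\Sigma^{-1/2}$, so that $|b_j|^2=(\Sigma^{-1})_{jj}\le C_\Sigma$. By the Cauchy-Schwarz inequality,

$$\sum_i|\delta_i|\le\sum_{j,k}|\omega_{jk}|\sum_i|v_i\cdot b_j|\,|v_i\cdot b_k|\le\Omega .$$

In particular, every $1+\delta_i$ is positive, so $\hat\Sigma$ is nonsingular.

One invertible linear map takes the two distributions to $\prod_iN(0,1+\delta_i)$ and $\prod_iN(0,1)$. If $0<\sigma\le\tau$, the $N(0,\tau^2)$ density is at least $\sigma/\tau$ times the $N(0,\sigma^2)$ density. The distance between these two distributions is thus at most $1-\sigma/\tau\le1-\sigma^2/\tau^2$. Hence the $i$'th factors are within $|\delta_i|$ of each other. Change the factors one at a time and add. Q.E.D.

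<u>Proof of Theorem 3.1</u>: Let $F$ be the distribution function of $|V|^2$, where $V\sim N(0,\Sigma)$. For $a\ge0$, the event $T_n\le a$ occurs exactly when $\sum_i\Sigma^{-1/2}\xi^{(i)}$ lies in the compact convex set $\{x:x'\Sigma x\le na\}$. Moreover, $\beta\le q^{1/2}\sum_jE|\zeta_j|^3\le q^{3/2}m_3$. By Lemma 6.2,

$$\sup_a|F_n(a)-F(a)|\le400q^{7/4}m_3n^{-1/2}. \tag{6.8}$$

By Lemma 6.3, $\Omega\le\tilde r(t)<1$ with probability at least $1-4e^{-t}$. On this event, Lemma 6.4 shows that $|\hat V|^2$ is continuously distributed and that $|F(\hat c_\alpha)-(1-\alpha)|\le\tilde r(t)$. Combining this with (6.8) gives (3.1). Q.E.D.

<u>Proof of Corollary 3.2</u>: It suffices to show that $\tilde r(t)\le B(s)$. The function $\tilde r$ is increasing and concave, and $\tilde r(0)=0$. Hence $\tilde r(t)\le q\tilde r(t/q)\le q\tilde r(s)$, which handles the first entry of $B(s)$. It follows also that $\tilde r(t)^2\le q\tilde r(t)\tilde r(s)\le\tilde r(s)$. The second entry is at least $\tilde r(s)^{1/2}$, because $-\log(1-x)\ge x$. Q.E.D.

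The remaining argument concerns only the misprinted sign.

<u>Proof of Proposition 3.3</u>: Let $g(X,\theta)=\theta$, and let $Z$ be uniform on $\{-1,1\}^3$. Let $U$ be symmetric and independent of $Z$. For a constant $b>1$, let $U^2=b^2$ with probability $b^{-3}$ and $U^2=(1-b^{-1})/(1-b^{-3})$ otherwise. Then $EU^2=1$, $E|U|^3\le2$, and $\operatorname{Var}(U^2)\ge b-1$.

The covariance matrix of $Z(Y-\theta)$ is $[1+(\theta-\theta_0)^2]I_3$. The assumptions therefore hold, uniformly in $\theta$ in the case of Assumption 2, with $C_\Sigma=1$, $m_3=2$, and some finite $\ell$. The condition $\max[q\tilde r(t),r(t)]<1$ holds for large $n$.

Let $c(S)$ be the $1-\alpha$ quantile of the squared norm of a $N(0,S)$ vector. By the implicit function theorem, $c$ is smooth near $I_3$. It is homogeneous of degree one and invariant under orthogonal conjugation, so its derivative at $I_3$ is $\omega\mapsto c(I_3)\operatorname{tr}(\omega)/3$. Also,

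$$\operatorname{tr}(\omega)/3=n^{-1}\sum_i(U_i^2-1)+O_p(n^{-1}).$$

The delta method gives

$$n^{1/2}[F(\hat c_\alpha)-(1-\alpha)]\to^dN[0,\kappa^2\operatorname{Var}(U^2)],$$

where $\kappa=c(I_3)F'[c(I_3)]>0$ depends only on $\alpha$.

Since $B(0)=0$, inequalities (3.2) and (6.8) together imply that the left-hand side is at most $1600\cdot3^{7/4}$ in absolute value. If $b$ is large enough, the limiting probability of that event is less than $5/9=1-4e^{-t}$. Q.E.D.
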